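# Slow Policies Save Samples: The Sample Complexity of Restricted Stochastic Shortest Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many calls to a generative model are needed, in the Stochastic Shortest Path (SSP) problem, to come within $\epsilon$ of the best policy whose expected hitting time is at most $T$. Chen et al. (2023) proved the bound $\tilde O(TB_{\star,T}^2SA/\epsilon^2)$, where $B_{\star,T}$ is the largest cost of this benchmark. They showed that it is tight when costs can vanish and no hitting-time bound is known, and they left the other cases open.

We show that in these cases their bound can be improved polynomially, and we determine by how much. Suppose the returned policy may have hitting time up to $T+\tau$, where $\tau=\infty$ is the original problem. Up to one logarithmic factor, the minimax sample complexity is
$$SA\cdot\inf_{t\ge T}\Big\{\,t+\frac{TB_{\star,t}^2}{\epsilon^2}+\frac{Tt^2}{\tau^2}\Big\}.$$
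It is thus governed by policies that are too slow to be part of the benchmark. We prove the lower bound for every prescribed bound on the curve $t\mapsto B_{\star,t}$, and we match it with an algorithm that knows nothing about this curve. The complexity can stay flat over a long range of $\epsilon$, or grow there as any power $\epsilon^{-\alpha}$ with $0<\alpha<2$.

## 1 Introduction

In an SSP an agent pays costs until it reaches a goal, and no horizon limits how long this takes. Chen et al. (2023) showed that this has a statistical price. With $S$ states, $A$ actions and a generative model, learning an $\epsilon$-optimal policy takes $\tilde\Theta(LB_\star^2SA/\epsilon^2)$ samples. Here $B_\star$ is the largest optimal cost and $L=\min\{B_\star/c_{\min},\overline T\}$, where $c_{\min}$ is the smallest cost and $\overline T$ is a known bound on the hitting time of the optimal policy. When $L=\infty$, no finite number of samples suffices.

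The usual remedy, introduced by Tarbouriech et al. (2021), is to compete only with fast policies. A policy is $(\epsilon,T)$-optimal if it is within $\epsilon$ of every stationary policy with hitting time at most $T$. Chen et al. (2023) learn such a policy from $\tilde O(TB_{\star,T}^2SA/\epsilon^2)$ samples, and they prove a matching lower bound when $L=\infty$. The case of finite $L$, which includes every problem with positive costs, is the first open problem in their conclusion.

> *Question 1: What is the sample complexity of $(\epsilon,T)$-optimality when $T<L<\infty$?*

Two strategies are available from their work. One can learn the fast benchmark, which has a short horizon $T$ and a large value range $B_{\star,T}$. Or one can learn the true optimum, which has a long horizon $L$ and a small range $B_\star$. The natural guess is that the better of the two is optimal. This guess is false. The answer is
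$$\tilde\Theta\Big(SA\cdot\min\Big\{\frac{TB_{\star,T}^2}{\epsilon^2},\ \frac{TB_\star^2}{\epsilon^2}+L\Big\}\Big).$$
For a one-time charge of $L$ samples per state-action pair, the learner gets the short horizon and the small range together. For example, take $B_\star=1$, $B_{\star,T}=T$, $L=T^3$ and $\epsilon=1/T$. Both known bounds give $T^5$ samples per pair, and the truth is $T^3$.

This saving uses a freedom in the definition: the benchmark must be fast, but the returned policy need not be. A user who cares about time will want to limit that freedom.

> *Question 2: How many samples are needed if the returned policy must have hitting time at most $T+\tau$?*

We show that the charge $L$ becomes $L+TL^2/\tau^2$. The full saving is therefore available once $\tau$ reaches the geometric mean $\sqrt{TL}$. It disappears at $\tau=\epsilon T/B_{\star,T}$, where the rate of Chen et al. (2023) is tight for every $c_{\min}$.

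Both answers follow from one pair of bounds, Theorems 3 and 6, which hold for every trade-off between cost and time. Table 1 summarizes the results.

| Setting | Previous lower bound | Previous upper bound | This paper (lower and upper) |
|---|---|---|---|
| $\tau=\infty$, $L=\infty$ | $\frac{TB_{\star,T}^2}{\epsilon^2}$ | $\frac{TB_{\star,T}^2}{\epsilon^2}$ | $\frac{TB_{\star,T}^2}{\epsilon^2}$ |
| $\tau=\infty$, $T<L<\infty$ | open | $\frac{\min\{TB_{\star,T}^2,\,LB_\star^2\}}{\epsilon^2}$ | $\min\{\frac{TB_{\star,T}^2}{\epsilon^2},\frac{TB_\star^2}{\epsilon^2}+L\}$ |
| any $\tau$, $T<L<\infty$ | – | – | $\min\{\frac{TB_{\star,T}^2}{\epsilon^2}+\frac{T^3}{\tau^2},\frac{TB_\star^2}{\epsilon^2}+L+\frac{TL^2}{\tau^2}\}$ |
| any $\tau$, any curve $B_{\star,t}$ | – | – | $\inf_{t\ge T}\{t+\frac{TB_{\star,t}^2}{\epsilon^2}+\frac{Tt^2}{\tau^2}\}$ |

**Table 1.** Samples per state-action pair, up to logarithms. Previous bounds are from Chen et al. (2023), with lower-order terms omitted. Appendix A discusses other related work.

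## 2 Preliminaries

An instance $\mathcal M$ consists of $S$ states, $A$ actions, an absorbing cost-free goal $g$, known costs $c(s,a)\in[0,1]$, and unknown transitions $P_{s,a}$. The learner adaptively picks pairs $(s,a)$ and receives independent draws from $P_{s,a}$.

Policies may be randomized and history-dependent. We write $V^\pi(s)$ for the expected total cost of $\pi$ from $s$, and $T^\pi(s)$ for its expected time to reach $g$. A policy is *proper* if it reaches $g$ almost surely from every state. The optimal proper policy has value $V^\star$, largest cost $B_\star$, and largest hitting time $T_\star\le B_\star/c_{\min}$.

Let $\Pi_t$ be the set of stationary policies with $\max_sT^\pi(s)\le t$, and put
$$V^{\star,t}(s)=\inf_{\pi\in\Pi_t}V^\pi(s),\qquad B_{\star,t}=\max_sV^{\star,t}(s).$$
We call $t\mapsto B_{\star,t}$ the *frontier* of $\mathcal M$. It is non-increasing, and it equals $B_\star$ for $t\ge T_\star$. We fix $T\ge1$ and assume $\Pi_T\ne\emptyset$, since otherwise the benchmark is infinite. It follows that $B_{\star,T}\le T$.

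**Learning objective.** Fix $\epsilon\in(0,1]$, $\delta\in(0,\frac12]$ and $\tau\in(0,\infty]$.

**Definition 1.** A policy $\pi$ is *$(\epsilon,T,\tau)$-optimal* if, for every state $s$,
$$V^\pi(s)\le V^{\star,T}(s)+\epsilon\qquad\text{and}\qquad T^\pi(s)\le T+\tau .$$
An algorithm *solves a class with $N$ samples* if on each instance of the class, with probability at least $1-\delta$, it stops within $N$ samples and returns such a policy.

For $\tau=\infty$ this is the $(\epsilon,T)$-optimality of Chen et al. (2023).

**Definition 2.** For a non-increasing function $b$ on $[T,\infty)$, let
$$\Phi(b)=\inf_{t\ge T}\Big\{t+\frac{Tb(t)^2}{\epsilon^2}+\frac{Tt^2}{\tau^2}\Big\}.$$
We write $\Phi(\mathcal M)$ when $b$ is the frontier of $\mathcal M$.

Now suppose that $b(T)\le T$ and $\beta:=\lim_{t\to\infty}b(t)>0$. Let $L\in[T,\infty]$ be such that $b(t)=\beta$ for all $t\ge L$. The class $\mathfrak M(b,L)$ consists of the instances with $B_{\star,t}\le b(t)$ for all $t\ge T$, with $c_{\min}\ge\beta/L$, and with $T_\star\le L$. The choice $L=\infty$ is always allowed, and it leaves only the condition on the frontier.

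**Other notation.** A policy is *persistent* if it repeats its last action whenever the state has not changed. Deterministic stationary policies and their mixtures are persistent. For a function $f$ on states, $P_{s,a}f$ and $\mathbb V_{s,a}(f)$ denote its mean and variance under $P_{s,a}$.

## 3 Lower Bounds with a Generative Model

### 3.1 Lower Bound for a Given Frontier

**Theorem 3.** *There are universal constants $C_0,c>0$ with the following property. Let $S\ge16$, $A\ge3$, $T\ge2\log_2S$ and $\delta\le2^{-8}$. Let $b,\beta,L$ be as in Definition 2, with $\Phi(b)\ge C_0T$. Suppose that an algorithm solves $\mathfrak M(b,L)$ with $N$ samples, and that at least one of the following holds.*

*(a) On every instance with $c_{\min}\ge\beta/L$, $T_\star\le L$ and $\Pi_T\neq\emptyset$, the algorithm returns an $(\epsilon,T,\tau)$-optimal policy with probability at least $1-\delta$.*

*(b) $b(T)\le\beta SA/512$.*

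*(c) The algorithm returns persistent policies.*

*Then $N\ge c\,SA\,\Phi(b)\ln(1/\delta)$.*

The proof is in Appendix B. The requirement $\Phi(b)\ge C_0T$ holds whenever $\epsilon\le\beta/\sqrt{C_0}$.

**On conditions (a)–(c).** Condition (a) is part of the definition of a correct algorithm in Chen et al. (2023). In their model, therefore, the bound holds for every $b$ and against arbitrary history-dependent outputs. Conditions (b) and (c) show that it persists when the learner is promised that the instance lies in $\mathfrak M(b,L)$. Each condition stops the learner from postponing the search for a slow, cheap route until its policy is deployed.

**Dependence on $t$.** The three terms of $\Phi$ correspond to three tasks.

- Finding a route with hitting time $t$ takes $t$ samples per pair.
- Once such a route is known, only values up to $b(t)$ matter. Resolving them to accuracy $\epsilon$ over $T$ steps takes $Tb(t)^2/\epsilon^2$ samples per pair.
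- The time budget allows the slow route to be taken with probability about $\tau/t$. This saves a fraction $\tau/t$ of a larger cost, so larger costs must still be resolved to relative accuracy $\tau/t$. That takes $Tt^2/\tau^2$ samples per pair.

**Proof Sketch.** The leaves of a tree carry $\Theta(SA)$ fast arms and as many slow arms. An arm either exits to the goal or leaves the state unchanged. All fast arms are expensive and exit after about $T$ steps, and one of them is better than the others by a relative margin $\gamma$. The slow arms are cheap, but only one of them ever exits, after about $t$ steps.

We choose $\gamma$ and $t$ so that finding the best fast arm takes order $SA\Phi$ samples and the slow arm offers no way around this. Either the slow arm is equally hard to find, or it is too slow to make up for a wrong fast arm. The delicate case is an output policy that searches the slow arms by itself. A potential argument shows that any one policy can profit from only $O(b(T)/\beta)$ of the possible locations of the slow exit.

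### 3.2 Positive Costs or Prior Knowledge on $T_\star$

A frontier bound with two levels answers both questions of the introduction.

**Corollary 4.** *Let $S,A,T,\delta$ be as in Theorem 3. Let $\epsilon\le C_0^{-1/2}$ and $1\le B\le B_T\le T<L<\infty$. Consider the instances with $B_\star\le B$ and $B_{\star,T}\le B_T$ that also satisfy $c_{\min}\ge B/L$, or those that also satisfy $T_\star\le L$. Under any one of (a)–(c), with $\beta=B$ and $b(T)=B_T$, the minimax sample complexity of either class is*
$$\tilde\Theta\Big(SA\cdot\min\Big\{\frac{TB_T^2}{\epsilon^2}+\frac{T^3}{\tau^2},\ \ \frac{TB^2}{\epsilon^2}+L+\frac{TL^2}{\tau^2}\Big\}\Big).$$

*Proof.* Let $b=B_T$ on $[T,L)$ and $b=B$ on $[L,\infty)$. The minimum above is within a factor 2 of $\Phi(b)$, and $\Phi(b)\ge TB^2/\epsilon^2\ge C_0T$. Both classes contain $\mathfrak M(b,L)$, so Theorem 3 gives the lower bound. Every instance of either class has $T_\star\le L$, so its frontier is at most $b$. Theorem 6 then gives the upper bound. ∎

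**Dependence on $\epsilon$.** Let $\tau=\infty$. For $B\sqrt{T/L}\le\epsilon\le B_T\sqrt{T/L}$ the complexity is $\tilde\Theta(SAL)$, so a factor $B_T/B$ of accuracy comes for free.

Smoother frontiers give other exponents. For $a>0$ and $b(t)=\max\{1,T(T/t)^a\}$, balancing the first two terms of $\Phi$ gives
$$\Phi(b)=\Theta\big(T(T/\epsilon)^{2/(1+2a)}+T/\epsilon^2\big).$$
The first term dominates for $\epsilon\ge T^{-1/(2a)}$. Hence every exponent in $(0,2)$ occurs, over a range of $\epsilon$ that widens with $T$.

**Dependence on $\tau$.** Suppose $TB^2/\epsilon^2\le L\ll TB_T^2/\epsilon^2$. Then $\tilde O(SAL)$ samples suffice exactly when $\tau$ is at least $\sqrt{TL}$, up to logarithms. If the output may only be twice as slow as the benchmark, the charge $L$ rises to $L^2/T$. At $\tau=\epsilon T/B_T$ the complexity is $\tilde\Theta(SATB_T^2/\epsilon^2)$ for every $L$.

## 4 Algorithm with a Generative Model

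The algorithm first learns a slow policy, only up to constant factors in cost and time. It then plans with the option of handing control to this *fallback*. The option caps all values at the fallback's cost, while estimation errors accumulate only along the short trajectories of the benchmark.

Both stages use one subroutine. In a *stopping problem*, a controller at state $s$ has two choices. It may stop and pay $r(s)\in[0,R]$. Or it may take an action $a$ from a possibly empty set $\mathcal A_s$, pay $\ell(s,a)\ge0$, and move according to $P_{s,a}$. The process ends at a stop or at $g$. For a controller $\sigma$, let $J^\sigma(s)$ be its expected total payment and $H^\sigma(s)$ its expected number of moves.

Given an empirical kernel $\hat P$ and a *penalty* $\mu>0$, to *solve* the problem means to compute the solution of
$$\hat V(g)=0,\qquad\hat V(s)=\min\Big\{r(s),\ \min_{a\in\mathcal A_s}\big[\ell(s,a)+2\mu+\hat P_{s,a}\hat V\big]\Big\},\tag{1}$$
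together with a deterministic greedy controller $\hat\sigma$.

**Lemma 5.** *Let $\mu,\Delta\in(0,R]$. Let $\hat P$ be built from $n\ge\frac{4R^2}{\mu\Delta}\ln\frac{26SAR}{\mu\delta}$ fresh samples per pair. With probability at least $1-\delta$, for every state $s$ and every controller $\sigma$,*
$$J^{\hat\sigma}(s)+\mu H^{\hat\sigma}(s)-\Delta\ \le\ \hat V(s)\ \le\ J^\sigma(s)+3\mu H^\sigma(s)+\Delta .$$
*On the same event, the function $W=\hat V+\frac{\Delta}{2R^2}\hat V(2R-\hat V)$ satisfies $\hat V\le W\le\hat V+\Delta$. Moreover, $W(s)\ge\ell(s,a)+\mu+P_{s,a}W$ whenever $\hat\sigma$ takes action $a$ at $s$.*

The lemma adapts known tools from discounted problems, and it is proved in Appendix C.1. We need it to hold for $\Delta$ as large as $R$, because this is what makes the fallback cost only $\tilde O(t)$ samples per pair.

---

**Algorithm 1: Fall Back and Plan**

**Input:** $T,\epsilon,\tau,\delta$. Below, $C$ is a large universal constant. Unless stated otherwise, $\mathcal A_s$ contains all actions.

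*// Find a fallback*

1. For $k=0,1,2,\dots$:
   - Set $u=2^k(T+T^3/\tau^2)$, $G=\sqrt{u/T}$, $B=\epsilon G$, $t=\min\{u,\tau G\}$ and $\delta_k=\frac{\delta}{2(k+1)(k+2)}$.
   - Draw $\lceil144\,t\ln(156SAt/\delta_k)\rceil$ fresh samples per pair. Solve the problem with $\ell=c$, $r\equiv6B$ and penalty $B/t$.
   - If $\hat V\le5B$ everywhere, call the greedy controller $f$ and leave the loop.

*// Plan, with a price $\lambda$ on time*

2. Set $\eta=t/G$. Draw two fresh batches, each of $\lceil Cu\ln\frac{SAu}{\epsilon\delta}\rceil$ samples per pair. Let $\lambda_1=\frac{\epsilon}{2(T+\eta)}$ and $\lambda_{j+1}=\big(1+\frac{\eta}{2(T+\eta)}\big)\lambda_j$. Let $\Lambda$ contain these values up to and including the first one that is at least $2(T+\epsilon)/\eta$.
3. For each $\lambda\in\Lambda$, set $\Delta_\lambda=(\epsilon+\lambda\eta)/28$, $\mu_\lambda=\Delta_\lambda/T$ and $R_\lambda=6(B+\lambda t)$. With the first batch, solve the problem with $\ell=c+\lambda$, $r\equiv R_\lambda$ and penalty $\mu_\lambda$. Call the greedy controller $\sigma_\lambda$. Let $\pi_\lambda$ follow $\sigma_\lambda$ until it would stop, and follow $f$ from then on.

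*// Bound the hitting times*

4. For each $\lambda\in\Lambda$, use the second batch to solve the following problem with penalty $\mu_\lambda/3$.
   - Where $\sigma_\lambda$ moves, $\mathcal A_s=\{\sigma_\lambda(s)\}$, $\ell=\lambda$ and $r=2R_\lambda$.
   - Where $\sigma_\lambda$ stops, $\mathcal A_s=\emptyset$ and $r=6\lambda t$.

   Call the solution $\hat V'_\lambda$ and set $\theta_\lambda=(\hat V'_\lambda+\Delta_\lambda)/\lambda$.

**Output:** the following policy. From starting state $s$, let $j$ be the first index with $\theta_{\lambda_j}(s)\le T+\eta$. If $j=1$, or if no such index exists, run $\pi_{\lambda_1}$. Otherwise run $\pi_{\lambda_{j-1}}$ with probability $w$ and $\pi_{\lambda_j}$ with probability $1-w$, where $w\theta_{\lambda_{j-1}}(s)+(1-w)\theta_{\lambda_j}(s)=T+\eta$.

---

**Theorem 6.** *On every instance $\mathcal M$ with $\Pi_T\ne\emptyset$, with probability at least $1-\delta$, Algorithm 1 returns a persistent $(\epsilon,T,\tau)$-optimal policy after*
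$$O\Big(SA\,\Phi(\mathcal M)\ln\frac{SA\,\Phi(\mathcal M)}{\epsilon\delta}\Big)$$
*samples. When $\tau=\infty$, the same samples also yield a proper, deterministic, stationary $(\epsilon,T)$-optimal policy.*

The proof is in Appendix C.2. The algorithm is not told $B_\star$, $T_\star$ or the frontier, and it allows zero costs. It satisfies conditions (a) and (c), and $\Phi(\mathcal M)\le\Phi(b)$ on $\mathfrak M(b,L)$. So it matches Theorem 3 for all $b$ simultaneously. The two bounds agree up to a constant once $\delta$ is polynomially small.

Taking $t=T$ in $\Phi$, with $\tau=\infty$, recovers the rate $TB_{\star,T}^2SA/\epsilon^2$ of Chen et al. (2023). Taking $\tau=\epsilon T/B_{\star,T}$ shows that this same rate also pays for a hitting time of at most $T(1+\epsilon/B_{\star,T})$.

## 5 Conclusion

We determined the sample complexity of restricted optimality in SSP, including the case left open by Chen et al. (2023), and we extended it to any limit on the hitting time of the output. The horizon in the rate comes from the benchmark. The value range comes from the cheapest policy that the learner can afford to find and to use.

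Our lower bound does not cover the case where (a)–(c) all fail. In that case the learner is promised a small $B_\star$, the ratio $B_{\star,T}/B_\star$ exceeds order $SA$, and the output need not be persistent, so it may keep exploring after deployment. We do not know the exact rate there. The corresponding trade-off without a generative model is also open.

## Appendix A. Related Work

Tarbouriech et al. (2021) introduced restricted optimality and obtained an $\epsilon^{-3}$ rate by perturbing the costs, a device that also appears in Bertsekas and Yu (2013). Chen et al. (2023) improved the rate to $\epsilon^{-2}$, and we know of no later improvement for this problem. Our tree of self-looping arms follows their construction, which builds on Mannor and Tsitsiklis (2004). Their lower bound for $L=\infty$ already contains a cheap route that is too slow to learn. Ours quantifies when such a route can be found and how much it helps. They also use a terminal action of known cost, as an assumption for online learning. Our fallback plays a similar role, but it is learned.

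Lemma 5 uses the absorbing-state argument of Agarwal et al. (2020) and a form of the total-variance argument of Azar et al. (2013). For discounted problems, guarantees over the whole range of accuracies are due to Li et al. (2020), and Zurek and Chen (2026) obtained sharp logarithmic factors.

Capping values is related to the span truncation of Fruit et al. (2018). Zurek and Chen (2025) use truncation to prove oracle inequalities for average reward, in which the complexity is the span of the comparator itself. In our bounds the range comes from a different policy than the comparator.

Vaswani et al. (2022) and Wei et al. (2025) study constrained MDPs with relaxed feasibility, in the discounted and average-reward settings. Mixing two Lagrangian policies goes back to Beutler and Ross (1985). In our problem the constrained quantity is also the horizon of the learning problem.

## Appendix B. Omitted Details in Section 3

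We prove Theorem 3 with $C_0=48K^2$, where $K=100$.

### B.1 The Hard Instances

**Parameters.** Put
$$u=\frac{\Phi(b)}3,\qquad t_0=\min\Big\{u,\ \tau\sqrt{u/T}\Big\},\qquad b_0=\epsilon\sqrt{u/T},\qquad\gamma=K\sqrt{T/u}\le\frac14 .$$
Note that $\gamma b_0=K\epsilon$, and that $\gamma t_0=K\tau$ if $t_0<u$. For $T\le t\le t_0$, the first and third terms in $\Phi(b)$ are each at most $u$. The second is then at least $u$, so
$$b(t)\ge b_0\qquad\text{for }T\le t\le t_0.\tag{2}$$

We distinguish three cases.

- *Flat:* $t_0\le4T$ or $\beta\ge b_0$.
- *Rationed:* not flat, and $t_0<u$.
- *Hidden:* not flat, and $t_0=u$.

In the flat case set $(t_1,b_1)=(T,\beta)$. In the other two cases set $(t_1,b_1)=(t_0,b_0)$. In those cases (2) gives $b_0\le b(T)\le T$. It also gives $t_0<L$, since otherwise $\beta=b(L)\ge b_0$. Thus the costs $c_0=\beta/t_1$ and $c_1=b_1/T$ always satisfy $\beta/L\le c_0\le c_1\le1$.

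**States and actions.** Let $h=\lfloor\log_2S\rfloor$ and $T_0=T-h$, so that $T_0\ge T/2\ge4$. Take a complete binary tree of depth $h-1$. It has fewer than $S$ nodes. Every other state moves to the root under every action, and we call one of these states $s_0$.

At an internal node, two actions move to the children and the rest move to the root. Each leaf has $\lfloor(A-1)/2\rfloor$ *fast arms* and as many *slow arms*, and its remaining actions move to the root. Every leaf can be reached from every state within $h$ steps, and at least $h$ steps are needed from $s_0$.

There are $m\ge\max\{8,SA/16\}$ arms of each kind, numbered $1,\dots,m$. Fast arms cost $c_1$, and all other actions cost $c_0$.

**Transitions of the arms.** An arm either exits to $g$ or leaves the state unchanged. For $i,z\in\{0,\dots,m\}$, the instance $\mathcal M_{i,z}$ has the following exit probabilities.

- Fast arm $i$ exits with probability $1/T_0$. The other fast arms exit with probability $(1-\gamma)/T_0$.
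- Slow arm $z$ exits with probability $p=1/(t_1-h)$. The other slow arms never exit.

Index $0$ means that no arm of that kind is distinguished. In the flat case we use only $z=0$.

**Membership in the class.** Let $i\ge1$. The stationary policy that walks to fast arm $i$ and repeats it has hitting time at most $T$ from every state. Hence
$$V^{\star,T}(s)\le hc_0+T_0c_1\le b_1\quad\text{for all }s.\tag{3}$$
In $\mathcal M_{i,0}$ every proper policy pulls fast arms at least $T_0$ times in expectation, so $V^\pi\ge c_0T^\pi+(c_1-c_0)T_0$. Comparing with (3) gives $T_\star\le T$. Therefore $\mathcal M_{i,0}$ is among the instances in condition (a). In the flat case it also lies in $\mathfrak M(b,L)$, because $b_1=\beta$.

In the other two cases, let $z\ge1$. Walking to slow arm $z$ and repeating it has hitting time at most $t_0$ and cost at most $\beta$. Thus $B_{\star,t}\le\beta$ for $t\ge t_0$, and $T_\star\le\beta/c_0=t_0<L$. Together with (2) and (3), this shows that $\mathcal M_{i,z}\in\mathfrak M(b,L)$.

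### B.2 What a Good Policy Must Do

Run a policy $\pi$ from $s_0$. Let $y_j$ be the probability that it exits through fast arm $j$ in $\mathcal M_{0,0}$. At most one $j$ has $y_j>1/2$. Let $I(\pi)$ be this index, or $0$ if there is none.

In $\mathcal M_{i,z}$, let $x_{\rm good}$, $x_{\rm bad}$ and $x_{\rm slow}$ be the probabilities of exiting through fast arm $i$, through another fast arm, and through slow arm $z$. Let $n_{\rm slow}$ be the expected number of pulls of slow arms.

**Lemma 7.** *Let $i\ge1$ and let $\pi$ be $(\epsilon,T,\tau)$-optimal in $\mathcal M_{i,z}$. Then $I(\pi)=i$, unless we are in the hidden case, $z\geq 1$, and*
$$x_{\rm slow}>0,\qquad c_0n_{\rm slow}<2b_0x_{\rm slow}.\tag{4}$$

*Proof.* All costs are positive and $V^\pi(s_0)$ is finite, so $x_{\rm good}+x_{\rm bad}+x_{\rm slow}=1$. The probability of exiting through an arm equals its exit probability times its expected number of pulls. The expected number of fast pulls is therefore
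$$T_0\Big(x_{\rm good}+\frac{x_{\rm bad}}{1-\gamma}\Big)\ge T_0(1-x_{\rm slow}+\gamma x_{\rm bad}),$$
and $n_{\rm slow}\ge(t_1-h)x_{\rm slow}$. The policy also spends at least $h$ steps walking. By (3), the two requirements of Definition 1 imply
$$c_1T_0(\gamma x_{\rm bad}-x_{\rm slow})+c_0n_{\rm slow}\le\epsilon,\tag{5}$$
$$T_0\gamma x_{\rm bad}+(t_1-T)x_{\rm slow}\le\tau.\tag{6}$$

We first show that $x_{\rm good}\ge0.9$ outside the stated exception.

Suppose $t_0\le4T$. Then the case is flat, $x_{\rm slow}=0$ and $t_0<u$. By (6), $x_{\rm bad}\le2\tau/(\gamma T)=2t_0/(KT)\le8/K$, so $x_{\rm good}\ge0.9$.

Suppose $t_0>4T$. Then $b_1\ge b_0$, so $c_1T_0\ge b_0/2$ and $\epsilon\le(2\gamma/K)\,c_1T_0$. If $x_{\rm slow}\le2\gamma/K$, then (5) gives $x_{\rm bad}\le4/K$, and again $x_{\rm good}\ge0.9$.

The inequality $x_{\rm slow}\le2\gamma/K$ is trivial when $z=0$. In the rationed case it follows from (6), which gives $x_{\rm slow}\le4\tau/(3t_0)=4\gamma/(3K)$. If it fails in the hidden case, then $\epsilon<c_1T_0x_{\rm slow}$, and (5) gives
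$$c_0n_{\rm slow}<2c_1T_0x_{\rm slow}\le2b_0x_{\rm slow},$$
which is (4).

It remains to deduce that $I(\pi)=i$ from $x_{\rm good}\ge0.9$. Until an exit occurs, transitions are deterministic and identical in all the instances. So $\pi$ amounts to a random infinite sequence $j_1,j_2,\dots$ of state-action pairs, whose law does not depend on the instance. If $p_j$ is the exit probability of pair $j$, then the probability of exiting through $j$ is
$$\mathbb E\sum_{k:\,j_k=j}p_j\prod_{l<k}(1-p_{j_l}).$$
Passing from $\mathcal M_{i,z}$ to $\mathcal M_{0,0}$ multiplies the exit probability of fast arm $i$ by $1-\gamma$, and it does not decrease any of the products. Hence $y_i\ge0.9(1-\gamma)>1/2$. ∎

**Lemma 8.** *In the hidden case, fix $i\ge1$ and a policy $\pi$. Let $Z$ be the set of $z\ge1$ such that $\pi$ is $(\epsilon,T,\tau)$-optimal in $\mathcal M_{i,z}$ and satisfies (4) there. Then $|Z|\le8b_0/\beta$. If $\pi$ is persistent, then $|Z|\le1$.*

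*Proof.* Assume $Z\ne\emptyset$. Let $j_1,j_2,\dots$ be the finite or infinite trajectory of $\pi$ in $\mathcal M_{i,0}$. The trajectory in $\mathcal M_{i,z}$ is obtained by ending this one with probability $p$ at each pull of slow arm $z$.

Let $w_k(z)=(1-p)^{n}$, where $n$ is the number of pulls of slow arm $z$ before step $k$, and let $w_\infty(z)$ be its final or limiting value. Using a superscript for the instance,
$$x^z_{\rm slow}=\mathbb E[1-w_\infty(z)],\qquad n^z_{\rm slow}=\mathbb E\sum_{k:\,j_k\text{ slow}}w_k(z).$$
Consider the potential $F_k=\sum_{z\in Z}w_k(z)$. It starts at $|Z|$, decreases only at pulls of slow arms, and decreases by at most $p$ at each of them. Therefore
$$p\sum_{k:\,j_k\text{ slow}}F_k\ \ge\ \sum_kF_k(F_k-F_{k+1})\ \ge\ \frac{|Z|^2-F_\infty^2}2\ \ge\ \frac{|Z|}2\,(|Z|-F_\infty).$$
Taking expectations gives
$$p\sum_{z\in Z}n^z_{\rm slow}\ge\frac{|Z|}2\sum_{z\in Z}x^z_{\rm slow}.$$
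Summing (4) over $Z$ now yields $|Z|<4b_0p/c_0\le8b_0/\beta$, because $p\le2/t_0$ and $c_0=\beta/t_0$.

A persistent policy repeats the first arm that it pulls until it exits. If $z\in Z$, this first arm is slow arm $z$ with positive probability. The policy then has infinite cost in $\mathcal M_{i,z'}$ for every $z'\ne z$, so $Z=\{z\}$. ∎

### B.3 Proof of Theorem 3

Interrupt the algorithm if it asks for more than $N$ samples. Say that it *stops* if it returns a policy $\hat\pi$ without being interrupted. We use the standard change of measure (see, e.g., Garivier et al., 2019) in the following form.

**Lemma 9.** *Consider a reference instance and finitely many alternatives indexed by $\xi$. Each alternative is obtained from the reference by distinguishing a fast arm and possibly, in the hidden case, a slow arm. Suppose each arm is changed in at most a fraction $1/m$ of the alternatives. Let $Q$ and $Q_\xi$ be the laws of the interrupted run. Suppose there are events $E_\xi$ with $Q_\xi(E_\xi)\ge1-\delta$ for all $\xi$, such that the average of $Q(E_\xi)$ is at most $3/4$. Then*
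$$N\ge\frac{mu\ln(1/\delta)}{32K^2}.$$

*Proof.* Write $\mathrm{kl}$ for the divergence between Bernoulli laws. One sample of a changed fast arm contributes
$$\mathrm{kl}\Big(\frac{1-\gamma}{T_0},\frac1{T_0}\Big)\le\frac{\gamma^2}{T_0-1}\le\frac{4\gamma^2}T=\frac{4K^2}u$$
to $\mathrm{KL}(Q\|Q_\xi)$. In the hidden case, one sample of a changed slow arm contributes $\mathrm{kl}(0,p)\le2p\le4/u$. By the chain rule, the average of $\mathrm{KL}(Q\|Q_\xi)$ is at most $4K^2N/(mu)$.

By data processing and convexity, the same average is at least $\mathrm{kl}(q,q')$ for some $q\le3/4$ and $q'\ge1-\delta$. Finally,
$$\mathrm{kl}(q,q')\ge(1-q)\ln\frac1{1-q'}-\ln2\ge\frac14\ln\frac1\delta-\ln2\ge\frac18\ln\frac1\delta.\qquad∎$$

Since $m\ge SA/16$ and $u=\Phi(b)/3$, it suffices to apply Lemma 9 in each case. Below, $i$ and $z$ range over $1,\dots,m$.

*Flat case.* Take the reference $\mathcal M_{0,0}$, the alternatives $\mathcal M_{i,0}$, and $E_i=\{\text{stops and }I(\hat\pi)=i\}$. Lemma 7 gives $Q_i(E_i)\ge1-\delta$. The events are disjoint, so their average probability under $Q$ is at most $1/m$.

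*Rationed case.* Use the same events, with the reference $\mathcal M_{0,1}$ and the alternatives $\mathcal M_{i,1}$.

*Hidden case under (b) or (c).* Take the reference $\mathcal M_{0,0}$ and the alternatives $\mathcal M_{i,z}$. Let $E_{i,z}$ be the event that the algorithm stops and $\hat\pi$ is $(\epsilon,T,\tau)$-optimal in $\mathcal M_{i,z}$. Under (b) we have $8b_0/\beta\le SA/64\le m/4$, and under (c) we use $1\le m/4$. By Lemmas 7 and 8, any one output is therefore optimal for at most a fraction $1/m+1/4\le3/4$ of the pairs $(i,z)$.

*Hidden case under (a).* Take the reference $\mathcal M_{0,0}$. If $Q(\text{stops})\le3/4$, use the alternatives $\mathcal M_{i,z}$, with every event equal to $\{\text{stops}\}$. Otherwise use the alternatives $\mathcal M_{i,0}$ and
$$E_i=\{\text{does not stop}\}\cup\{\text{stops and }I(\hat\pi)=i\}.$$
Condition (a) and Lemma 7 give $Q_i(E_i)\ge1-\delta$. The average of $Q(E_i)$ is at most $1/4+1/m\le3/4$.

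This proves Theorem 3. ∎

## Appendix C. Omitted Details in Section 4

### C.1 Proof of Lemma 5

We use the following result of Bertsekas and Tsitsiklis (1991). If a finite SSP has a proper stationary policy, and every improper stationary policy has infinite cost from some state, then its optimal value is the unique solution of its Bellman equation. This applies to (1), because stopping at once is proper and each move costs at least $2\mu$. In particular, $0\le\hat V\le r\le R$.

Put $\iota=\ln\frac{26SAR}{\mu\delta}$ and $\kappa=\Delta/(4R^2)$. Then $4\kappa R\le1$. The assumption on $n$ gives $\iota/(\mu n)\le\kappa$, $R\iota/n\le\mu/4$ and $2\iota\le n$.

**Step 1: concentration.** For a state $s$ and a number $v\in[0,R]$, let $\hat V^{s,v}$ solve (1) with the equation at $s$ replaced by $\hat V^{s,v}(s)=v$. This is the optimal value of the empirical problem in which state $s$ forces a stop at price $v$. It therefore takes values in $[0,R]$, is independent of the samples drawn at $s$, and is 1-Lipschitz in $v$ in the supremum norm. By uniqueness, $\hat V=\hat V^{s,\hat V(s)}$.

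Let $\rho=\mu/12$. There are at most $13R/\mu$ multiples of $\rho$ in $[0,R]$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ the inequality
$$|(\hat P_{s,a}-P_{s,a})\hat V^{s,v}|\le\sqrt{2\mathbb V_{s,a}(\hat V^{s,v})\,\iota/n}+R\iota/n$$
holds for all $(s,a)$ and all such multiples $v$.

Choose $v$ within $\rho$ of $\hat V(s)$. Replacing $\hat V^{s,v}$ by $\hat V$ changes the left side by at most $2\rho$, and it changes the standard deviation by at most $\rho$. Write $\mathbb V=\mathbb V_{s,a}(\hat V)$. Using $\sqrt{2\mathbb V\iota/n}\le\mu/2+\mathbb V\iota/(\mu n)$, we obtain
$$|(\hat P_{s,a}-P_{s,a})\hat V|\le\sqrt{2\mathbb V\iota/n}+R\iota/n+3\rho\le\mu+\kappa\mathbb V.\tag{7}$$

**Step 2: the greedy controller.** Let $\varphi(v)=v+2\kappa v(2R-v)$, so that $W=\varphi(\hat V)$. On $[0,R]$ we have $1\le\varphi'\le2$ and $v\le\varphi(v)\le v+\Delta/2$. Since $\varphi$ is quadratic,
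$$P_{s,a}W=\varphi(P_{s,a}\hat V)-2\kappa\mathbb V.$$
Suppose $\hat\sigma$ takes action $a$ at $s$, and let $x=\hat V(s)-P_{s,a}\hat V$. By (1) and (7), $x\ge\ell(s,a)+\mu-\kappa\mathbb V$. Hence
$$W(s)-P_{s,a}W\ \ge\ \min\{x,2x\}+2\kappa\mathbb V\ \ge\ \ell(s,a)+\mu .$$
Where $\hat\sigma$ stops, $W(s)\ge\hat V(s)=r(s)$. Iterating these inequalities and using $W\ge0$ gives $J^{\hat\sigma}+\mu H^{\hat\sigma}\le W\le\hat V+\Delta$.

**Step 3: an arbitrary controller.** Let $\psi(v)=v-\kappa v(2R-v)$ and $Y=\psi(\hat V)$. On $[0,R]$ we have $0\le\psi'\le1$ and $v-\Delta/4\le\psi(v)\le v$. Also, $P_{s,a}Y=\psi(P_{s,a}\hat V)+\kappa\mathbb V$.

For any $a\in\mathcal A_s$, (1) and (7) give $x:=\hat V(s)-P_{s,a}\hat V\le\ell(s,a)+3\mu+\kappa\mathbb V$. Hence
$$Y(s)-P_{s,a}Y\ \le\ \max\{x,0\}-\kappa\mathbb V\ \le\ \ell(s,a)+3\mu .$$
Moreover, $Y\le r$ and $Y(g)=0$. If $H^\sigma(s)<\infty$, the process ends almost surely. Since $Y$ is bounded, iterating gives $\hat V(s)-\Delta\le Y(s)\le J^\sigma(s)+3\mu H^\sigma(s)$. If $H^\sigma(s)=\infty$, there is nothing to prove. ∎

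### C.2 Proof of Theorem 6

Write $\Phi=\Phi(\mathcal M)$. In every round $u\ge T+T^3/\tau^2$, so $G\ge1$ and $T\le t\le u$.

**Step 1: the fallback.** In round $k$, apply Lemma 5 with $R=6B$, $\mu=B/t$, $\Delta=B$ and confidence $\delta_k$. Its conclusions hold in all rounds with probability at least $1-\delta/2$. We work on this event.

Suppose $u>\Phi$. Then some $t'\ge T$ satisfies $t'\le u$, $t'\le\tau G$ and $B_{\star,t'}\le\epsilon G$. That is, $t'\le t$ and $B_{\star,t'}\le B$. Comparing with the policies in $\Pi_{t'}$, which never stop, gives $\hat V\le B+3B+B=5B$, so the loop ends. The first value of $u$ is at most $\Phi$, so the final value is at most $2\Phi$. The stated sample bound follows by summing a geometric series.

When the loop ends, $\hat V\le5B<r$, so $f$ never stops. Lemma 5 gives $V^f+(B/t)T^f\le6B$. In particular,
$$V^f\le6B,\qquad T^f\le6t.\tag{8}$$

**Step 2: the two batches are large enough.** We have $T/G\le\eta\le\tau$. Since $B=\epsilon G$ and $t=\eta G$, we also have $R_\lambda=168\,G\Delta_\lambda$. For every $\lambda\ge0$, therefore,
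$$\frac{R_\lambda^2}{\mu_\lambda\Delta_\lambda}=168^2u,\qquad\frac{R_\lambda}{\mu_\lambda}\le168u .$$
The size of the grid satisfies $|\Lambda|\le2+4(1+G)\ln\frac{8T(1+G)}\epsilon$.

We apply Lemma 5 with accuracy $\Delta_\lambda$ to the following problems:

- each problem in line 3, with range $R_\lambda$;
- the problem in line 3 for $\lambda=0$, which is used only in Step 5;
- each problem in line 4, with range $2R_\lambda$, conditionally on the first batch.

For a large enough universal constant $C$, a union bound shows that all these applications succeed with probability at least $1-\delta/2$.

**Step 3: a guarantee for each price.** Fix $\lambda\in\Lambda$ and a state $s$, and drop the subscript $\lambda$ from $R$, $\Delta$ and $\mu$. For $\sigma_\lambda$ started at $s$, let $X$ be the expected sum of the costs $c$ before the process ends. Let $H$ be its expected number of moves and $q$ its probability of stopping. Put $\bar v=X+6Bq$ and $\bar t=H+6tq$. By (8),
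$$V^{\pi_\lambda}(s)\le\bar v,\qquad T^{\pi_\lambda}(s)\le\bar t .$$

In the problem of line 3, $J^{\sigma_\lambda}(s)=\bar v+\lambda\bar t$. Apply Lemma 5, comparing with the policies in $\Pi_T$, and use $\mu T=\Delta$ and $\hat V\le R$. This gives
$$\bar v+\lambda\bar t+\mu H\ \le\ \min\big\{V^{\star,T}(s)+\lambda T+5\Delta,\ \ R+\Delta\big\}.\tag{9}$$

In the problem of line 4, the controller $\sigma_\lambda$ pays $\lambda\bar t$ in expectation. Lemma 5 and (9) give
$$\hat V'_\lambda(s)\le\lambda\bar t+\mu H+\Delta\le R+2\Delta<2R .$$
This holds at every state, so the greedy controller of line 4 never pays the price $2R$. It therefore coincides with $\sigma_\lambda$. The other inequality of Lemma 5 then gives $\lambda\bar t\le\hat V'_\lambda(s)+\Delta$. Hence
$$\lambda\bar t\ \le\ \lambda\theta_\lambda(s)\ \le\ \lambda\bar t+\mu H+2\Delta.$$

Define $y_\lambda=\theta_\lambda(s)-T-\eta/4$. Combining the last display with (9), and using $7\Delta=(\epsilon+\lambda\eta)/4$, we obtain
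$$T^{\pi_\lambda}(s)\le\theta_\lambda(s),\qquad V^{\pi_\lambda}(s)-V^{\star,T}(s)\le\frac\epsilon4-\lambda y_\lambda.\tag{10}$$

**Step 4: choosing the price.** Since $V^{\pi_\lambda}\ge0$ and $V^{\star,T}\le T$, (10) gives $y_\lambda\le(T+\epsilon)/\lambda$. For the largest $\lambda\in\Lambda$ this is at most $\eta/2$, so the index $j$ in the output rule exists. By (10), the output has hitting time at most $T+\eta\le T+\tau$ from $s$.

To bound its cost, note that $y_\lambda\ge-(T+\eta)$ for every $\lambda$. If $j=1$, the excess cost is at most $\epsilon/4+\lambda_1(T+\eta)=3\epsilon/4$.

If $j>1$, write $\lambda=\lambda_{j-1}$ and $\lambda'=\lambda_j$. The choice of $w$ means that $wy_\lambda+(1-w)y_{\lambda'}=3\eta/4$. The choice of the grid means that $(\lambda'-\lambda)(T+\eta)=\lambda\eta/2$. By (10), the excess cost is at most
$$\frac\epsilon4-w\lambda y_\lambda-(1-w)\lambda'y_{\lambda'}
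=\frac\epsilon4-\frac{3\lambda\eta}4-(1-w)(\lambda'-\lambda)y_{\lambda'}
\le\frac\epsilon4-\frac{3\lambda\eta}4+\frac{\lambda\eta}2\le\epsilon .$$
The output is therefore $(\epsilon,T,\tau)$-optimal. It is also persistent, because each $\pi_\lambda$ is deterministic and switches to $f$ only at the start or on entering a different state.

**Step 5: a stationary policy when $\tau=\infty$.** Let $W_f$ be the function $W$ of Lemma 5 in the last round of the loop, so that $W_f\le6B$. Let $\sigma_0$ and $W_0$ be the greedy controller and the function $W$ for the problem of line 3 with $\lambda=0$. Lemma 5 gives $W_0\le V^{\star,T}+5\Delta_0\le V^{\star,T}+\epsilon$. Where $\sigma_0$ stops, $W_0\ge R_0=6B\ge W_f$.

Define $\pi(s)=\sigma_0(s)$ if $W_0(s)<W_f(s)$, and $\pi(s)=f(s)$ otherwise. This is a deterministic stationary policy, and the learner can compute it. By the last claim of Lemma 5, the non-negative function $U=\min\{W_0,W_f\}$ satisfies
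$$U(s)\ge c(s,\pi(s))+\min\{\mu_0,B/t\}+P_{s,\pi(s)}U$$
at every state. Iterating shows that $\pi$ is proper and that $V^\pi\le U\le V^{\star,T}+\epsilon$. ∎
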